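\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\PME}{P^{\mathrm{ME}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bk}{\mathbf{k}}

\begin{document}
\title{Exact error rates for multi-copy programmable discrimination\\ of mixed states in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A programmable discriminator receives copies of two unknown states and must decide which of them matches a third set of copies, the data. When all three sets are large, its minimum average error is known for pure states, whereas for mixed states only numerical fits for qubits are available. We solve this asymptotic problem in every finite dimension. For regular priors on any $D$-dimensional manifold of states, of any rank and spectrum, we prove that the error with $N$ copies decays as $N^{-D/2}$ and we determine the exact coefficient, for arbitrary proportions of copies and any number of programs. For unitarily invariant priors the coefficient is given by a geometrically convergent series. For qubits of known purity $r$ and $n$ copies per port the error is asymptotically $c(r)/(nr^2)$, where $c(r)$ takes the previously fitted value $0.882$ at $r=1$ but tends to $1$ as $r\to0$. For the fully universal machine in dimension $d$ it is of order $n^{-(d^2-1)/2}$, which corrects the $1/n$ law inferred from qubit numerics.
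\end{abstract}
\maketitle

\section{Introduction}

Many decisions are taken by comparing a sample with reference specimens, because no description of the alternatives is at hand. In quantum mechanics, holding a specimen is very different from holding its description. If two density matrices are known, the best measurement for telling them apart is that of Helstrom~\cite{helstrom}, and its error falls exponentially with the number of copies~\cite{audenaert,nussbaum}. If they are only available as physical systems, one needs a programmable discriminator~\cite{dusek,bergou}. This machine takes copies of the two candidates at two program ports and copies of the state to be identified at a data port. Its figure of merit is the error probability averaged over a prior distribution of the candidates.

For uniformly distributed pure states the problem is solved. After the work of Refs.~\cite{ahayashi,he}, Sent\'{\i}s, Bagan, Calsamiglia and Mu\~noz-Tapia~\cite{sentis} obtained the error for any numbers of qubits, and showed that it behaves as $0.882/n$ when each port holds $n$ copies. Higher dimensions were treated in Refs.~\cite{akimoto,zhou}.

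Much less is known for mixed states. Reference~\cite{sentis} reduced the qubit problem to a sum of trace norms and expanded it for a \emph{single} data copy. Fanizza, Mari and Giovannetti~\cite{fanizza} extended that expansion to other priors, and related single-copy learning problems were solved in Refs.~\cite{kotlowski,memory} (see~\cite{review} for a review). The case of $n$ copies at every port was explored numerically in~\cite{sentis}. The data for purity $r$ were fitted by $0.882/(nr^2)$, and the error of the fully universal machine, which does not know the purity, was reported to scale as $1/n$. To our knowledge, the asymptotic error in this regime has not been derived for mixed states, even for qubits.

Here we derive it in any dimension. We first find the error, up to a factor depending only on the dimension, for every prior and all numbers of program and data copies. Our main result, Eq.~\eqref{main}, then gives the exact leading term for regular priors on any smooth family of states. It requires no symmetry, and the states may be degenerate or rank deficient. The two programs may have different priors, different probabilities of occurrence and different numbers of copies. We evaluate the result for states of known spectrum and for the fully universal machine, and find that neither of the two numerical laws above is the true asymptotic law.

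We do not use angular momentum recoupling. Errors occur when the two programs happen to lie within a distance of order $N^{-1/2}$ of each other, $N$ being the total number of copies. At this scale the states are approximately Gaussian, a fact known as local asymptotic normality~\cite{jencova,kahn}, which Gu\c{t}\u{a} and Kot{\l}owski~\cite{kotlowski} applied to the classification of a single qubit. We also borrow the two-stage strategy of quantum estimation~\cite{gill}, the removal of a common mean by beam splitters~\cite{kumagai}, and tomography by random purification~\cite{twz,pelecanos,girardi}. The additional difficulty is that the error vanishes, so the problem has to be localized with a loss that is small compared with $N^{-D/2}$.

Section~\ref{sec:any} sets the notation and treats arbitrary priors. Section~\ref{sec:gauss} introduces the Gaussian problem, and Sec.~\ref{sec:main} proves the main result. Ports of very different sizes are covered in Sec.~\ref{sec:unbalanced}. Sections~\ref{sec:spectrum} and~\ref{sec:universal} contain the explicit rates. After the conclusions, two appendices prove the auxiliary results and a third deals with more than two programs.

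\section{Arbitrary priors}\label{sec:any}

As in~\cite{sentis}, $A$ and $C$ denote the program ports and $B$ the data port. The programs $\rho_1,\rho_2$ are states on $\mathbb C^d$, drawn independently from priors $\mu_1,\mu_2$, and the data state is $\rho_i$ with probability $\eta_i>0$. The machine has to distinguish
\begin{equation}\label{sigma}
\sigma_i=\int d\mu_1\,d\mu_2\;\rho_1^{\otimes n_A}\otimes\rho_i^{\otimes n_B}\otimes\rho_2^{\otimes n_C},\qquad i=1,2 .
\end{equation}
Its minimum error is $\PME=\Err(\eta_1\sigma_1,\eta_2\sigma_2)$, where for positive operators~\cite{helstrom}
\begin{equation}
\Err(S,S')=\min_{0\le T\le\openone}\,[\tr S(\openone-T)+\tr S'T]
=\tfrac12\left(\tr S+\tr S'-\|S-S'\|_1\right).
\end{equation}
The first form shows that $\Err$ is homogeneous, increasing in each argument and superadditive, $\Err(\int S,\int S')\ge\int\Err(S,S')$. It cannot decrease when a channel is applied to both arguments. A tensor factor common to both arguments can be replaced by its trace.

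We label a state by its square root $X=\sqrt\rho$. This is a unit vector for the Hilbert--Schmidt norm $\|\cdot\|$, and as such it is a purification of $\rho$. With $c_l=\tr X_lX_l'\in[0,1]$ we have $1-\prod_lc_l^2\le\sum_l2(1-c_l)$, so comparing purifications gives
\begin{equation}\label{product}
\tfrac12\Big\|\bigotimes_l\rho_l-\bigotimes_l\rho'_l\Big\|_1\le\Big(\sum_l\|X_l-X_l'\|^2\Big)^{1/2}.
\end{equation}
Conversely, there is a measurement on $k$ copies that returns the square root $\hat X$ of a state, with
\begin{equation}\label{tail}
\Prob\{\|\hat X-X\|\ge t\}\le2^{d^2-1}e^{-kt^2/8}
\end{equation}
for all $X$ and $t\ge0$ (Appendix~\ref{ap:tail}). A simple machine estimates the state at each port and picks the program whose estimate is closest to that of the data. This \emph{nearest-neighbor rule} is correct whenever all three estimation errors are smaller than $\|X_1-X_2\|/4$. With $k$ copies per port, it therefore fails with probability at most
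\begin{equation}\label{nn}
3\cdot2^{d^2-1}\exp\left(-k\|X_1-X_2\|^2/128\right).
\end{equation}

These facts already fix the order of magnitude of the error. Take $\mu_1=\mu_2=\mu$ arbitrary, $\eta_i=1/2$, $n_A=n_C=n\ge1$ and $n_B=m\ge1$. Let $k=\min\{n,m\}$, and let $\Pi_k$ be the prior probability that $\|X_1-X_2\|\le1/(2\sqrt k)$.

If $m\le n$, the two integrands in Eq.~\eqref{sigma} differ in $k$ factors. If $m>n$, they differ in $2k$ factors once the integration variables in $\sigma_2$ are exchanged. Superadditivity and Eq.~\eqref{product} give $\PME\ge\frac12(1-2^{-1/2})\Pi_k$ in both cases.

For an upper bound, tile the Hermitian matrices with cubes $Q_z$, $z\in\mathbb Z^{d^2}$, of diameter $1/(2\sqrt k)$. For each shift $h$, the Cauchy--Schwarz inequality gives $\sum_z\mu(Q_z)\mu(Q_{z+h})\le\sum_z\mu(Q_z)^2\le\Pi_k$. On $Q_z\times Q_{z+h}$ we have $\sqrt k\,\|X_1-X_2\|\ge(|h|_\infty-1)/(2d)$, so the bound~\eqref{nn} can be summed over $h$ uniformly in $k$. We conclude that
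\begin{equation}\label{order}
\tfrac17\,\Pi_k\le\PME\le C_d\,\Pi_k
\end{equation}
for every prior and all $n,m$, with $C_d$ depending only on $d$.

\section{Gaussian states}\label{sec:gauss}

Exact coefficients require some smoothness. Let $M$ be an embedded $C^1$ submanifold of the Hermitian matrices, of dimension $D\ge1$, whose points are square roots of states. It need not be closed. Let $dV$ be its Hilbert--Schmidt volume element. We call the priors \emph{regular} if $d\mu_i=f_i\,dV$ with $f_i$ continuous on $M$, and if for some constant $C$
\begin{equation}\label{ball}
\mu_i(\text{any ball of radius }t)\le Ct^D\qquad(t>0).
\end{equation}
The last condition is automatic when $M$ is compact. We shall see that all the priors considered in~\cite{sentis} are regular (for fixed purity we assume $r>0$).

Cover $M$ by countably many coordinate balls, and remove from each the closures of the preceding ones. This discards only a null set. We may thus assume that $M$ is the image of a single $C^1$ embedding $\theta\mapsto X_\theta$ of an open, possibly disconnected, set $\Theta\subset\mathbb R^D$. We write $dV=J(\theta)d\theta$ and $\pi_i=f_iJ$. The tangent space $T_X$ at $X=X_\theta$ consists of the matrices $H_u=\sum_lu_l\,\partial_lX_\theta$, and has Lebesgue measure $dH=J\,du$.

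Fix $X$ and work in an eigenbasis of $\rho=X^2$, with eigenvalues $p_1\ge\dots\ge p_d$. Let $P_0$ project onto the kernel. Every $H\in T_X$ obeys $\tr XH=0$. It also obeys $P_0HP_0=0$, because $P_0X_{\theta'}P_0$ is positive for all $\theta'$ and vanishes at $\theta'=\theta$. Hence the part $H^\flat$ of $H$ formed by the entries with $p_i=p_j$ belongs to the Euclidean space
\begin{equation}
E=\{x=x^\dagger:\ [x,X]=0,\ xP_0=0,\ \tr xX=0\}.
\end{equation}
The symbol $(ij)$ will run over the pairs with $p_i>p_j$, and $\nu$ denotes their number. To each pair we attach a bosonic mode $a_{ij}$. We define a state of a classical variable $x\in E$ and these modes by
\begin{equation}\label{Phi}
\Phi(H)=\varphi(x-2H^\flat)\bigotimes_{(ij)}W(z_{ij})\,\tau_{ij}\,W(z_{ij})^\dagger,\qquad
z_{ij}=H_{ji}\left(\frac{\sqrt{p_i}+\sqrt{p_j}}{\sqrt{p_i}-\sqrt{p_j}}\right)^{1/2}.
\end{equation}
Here $\varphi$ is the standard normal density, $W(z)=\exp(za^\dagger-\bar za)$, and $\tau_{ij}=(1-q_{ij})q_{ij}^{a^\dagger a}$ is the thermal state with $q_{ij}=p_j/p_i$. Traces include the integral over $x$.

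Consider finitely many registers $\alpha$ with $n_\alpha$ copies each, where $n_\alpha/N\to\gamma_\alpha\in(0,\infty)$ as $N\to\infty$. For local parameters $\bu=(u_\alpha)$, $u_\alpha\in\mathbb R^D$, put $\varrho_N(\bu)=\bigotimes_\alpha\rho_{\theta+u_\alpha/\sqrt N}^{\otimes n_\alpha}$. The form of local asymptotic normality that we need is
\begin{equation}\label{lan}
\lim_{N\to\infty}\Big\|\int d\omega(\bu)\,\varrho_N(\bu)\Big\|_1
=\Big\|\int d\omega(\bu)\bigotimes_\alpha\Phi(\sqrt{\gamma_\alpha}\,H_{u_\alpha})\Big\|_1 ,
\end{equation}
for each fixed $\theta$ and each finite signed measure $\omega$ of compact support. For full rank and nondegenerate spectrum this is a consequence of~\cite{kahn}. Appendix~\ref{ap:lan} gives a direct proof for all spectra.

Now take the three ports, with $N=n_A+n_B+n_C$. We describe their local parameters by the weighted mean $t=\sum_\alpha\gamma_\alpha u_\alpha$ and the difference $u=u_A-u_C$. Under the two hypotheses,
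\begin{equation}\label{config}
\begin{aligned}
\bu^{(1)}(t,u)&=\big(t+\gamma_Cu,\ t+\gamma_Cu,\ t-(1-\gamma_C)u\big),\\
\bu^{(2)}(t,u)&=\big(t+(1-\gamma_A)u,\ t-\gamma_Au,\ t-\gamma_Au\big).
\end{aligned}
\end{equation}
The three arguments of $\Phi$ in Eq.~\eqref{lan} are then the components of $v_0H_t+v_iH_u$, where $v_0=(\sqrt{\gamma_A},\sqrt{\gamma_B},\sqrt{\gamma_C})$ and $v_1,v_2\in\mathbb R^3$ are read from Eq.~\eqref{config}. Both are orthogonal to the unit vector $v_0$, and $v_1\cdot v_2=\gamma_A\gamma_C$. Their lengths $s_i$ and the angle $\chi$ between them are
\begin{equation}
s_1^2=\gamma_C(1-\gamma_C),\qquad s_2^2=\gamma_A(1-\gamma_A),\qquad
\cos^2\chi=\frac{\gamma_A\gamma_C}{(1-\gamma_A)(1-\gamma_C)} .
\end{equation}
Any orthogonal transformation of $\mathbb R^3$ can be applied to the three classical variables and, by passive linear optics, to the three copies of each mode. It preserves $\Phi(0)^{\otimes3}$ and rotates the displacements. A suitable one, independent of $t$, $u$ and the hypothesis, turns the two Gaussian states into $\Phi(H_t)\otimes G_i(H_u)$, with
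\begin{equation}
G_1(H)=\Phi(0)\otimes\Phi(s_1H),\qquad G_2(H)=\Phi(s_2\sin\chi\,H)\otimes\Phi(s_2\cos\chi\,H).
\end{equation}
The mean $t$ appears only in a factor common to both hypotheses. For a finite positive measure $\omega$ of compact support on $\mathbb R^D$, define
\begin{equation}\label{Sigma}
\Sigma_i(\theta;\omega,R)=\eta_i\int d\omega(t)\int_{|u|\le R}du\,\varrho_N\big(\bu^{(i)}(t,u)\big).
\end{equation}
Equation~\eqref{lan} then gives
\begin{equation}\label{local}
\lim_{N\to\infty}\Err(\Sigma_1,\Sigma_2)=\omega(\mathbb R^D)\,Z_R(\theta),\qquad
Z_R(\theta)=\Err\Big(\eta_1\!\int_{|u|\le R}\!du\,G_1(H_u),\ \eta_2\!\int_{|u|\le R}\!du\,G_2(H_u)\Big).
\end{equation}
In particular $Z_R$ is measurable. Since $\Err$ is monotone, $Z_R(\theta)$ increases to $Z(X_\theta)/J(\theta)$ as $R\to\infty$, where
\begin{equation}\label{Z}
Z(X)=\lim_{R\to\infty}\Err\Big(\eta_1\!\int_{\|H\|\le R}\!dH\,G_1(H),\ \eta_2\!\int_{\|H\|\le R}\!dH\,G_2(H)\Big)
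\end{equation}
and the integrals run over $T_X$. Note that $Z>0$ by superadditivity, because $G_1$ and $G_2$ are continuous and coincide at $H=0$.

\section{Asymptotic $n_A\times n_B\times n_C$}\label{sec:main}

We can now state the main result.

\medskip
\noindent\textbf{Theorem.} \emph{Let the priors be regular, and let $N=n_A+n_B+n_C\to\infty$ with $n_\alpha/N\to\gamma_\alpha>0$ for $\alpha=A,B,C$. Then}
\begin{equation}\label{main}
\lim_{N\to\infty}N^{D/2}\,\PME=I\equiv\int_MdV\,f_1f_2\,Z .
\end{equation}
\emph{The constant $I$ is finite, and it is positive unless $f_1f_2$ vanishes identically.}
\medskip

Write $\delta=\sqrt N\|X_1-X_2\|$, and let $\langle\cdot\rangle$ be the average over the priors. Condition~\eqref{ball} implies, for fixed $a>0$,
\begin{equation}\label{close}
\Prob\{\delta\le y\}\le Cy^DN^{-D/2},\qquad\langle e^{-a\delta^2}\rangle=O(N^{-D/2}).
\end{equation}
By Eq.~\eqref{nn}, $\PME=O(N^{-D/2})$. The finiteness of $I$ will therefore follow from the lower bound.

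\emph{Lower bound.} The idea is to reveal to the machine the weighted mean of the three parameters. Fix $R$ and a compact set $K\subset\Theta$. In $\sigma_i$, change variables from the program parameters $(\theta_1,\theta_2)$ to $(\theta,u)$, in such a way that the local parameters around $\theta$ are $\bu^{(i)}(0,u)$. This linear change depends on $i$, but its Jacobian is $N^{-D/2}$ in both cases. Keep only the region $\theta\in K$, $|u|\le R$, on which $\pi_1(\theta_1)\pi_2(\theta_2)\to\pi_1(\theta)\pi_2(\theta)$ uniformly. Monotonicity and superadditivity give
\begin{equation}\label{lower}
N^{D/2}\PME\ge\int_Kd\theta\,\pi_1(\theta)\pi_2(\theta)\,\Err(\Sigma_1,\Sigma_2)-o(1),
\end{equation}
where $\omega$ in Eq.~\eqref{Sigma} is the unit mass at $t=0$. The integrand is bounded, so by Eq.~\eqref{local} the right-hand side tends to $\int_K\pi_1\pi_2Z_R\,d\theta$. Letting $R\to\infty$ and $K\uparrow\Theta$, and using $\pi_1\pi_2\,d\theta/J=f_1f_2\,dV$, we obtain $\liminf N^{D/2}\PME\ge I$.

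\emph{Upper bound.} It suffices to prove $\limsup N^{D/2}\PME\le I$ for a machine that has at least $\kappa N$ spare copies at each port, for every fixed $\kappa>0$. Indeed, such copies are obtained by setting aside a fraction $\varepsilon$ of each port. This preserves the proportions $\gamma_\alpha$ and multiplies the bound by $(1-\varepsilon)^{-D/2}$, and $\varepsilon$ is arbitrary.

Fix $\lambda,L>0$ and a compact $K\subset\Theta$ with a compact neighborhood $K'\subset\Theta$. Since the parametrization is a $C^1$ embedding, there is a constant $C_K$ such that $|\theta-\theta'|\le C_K\|X_\theta-X_{\theta'}\|$ whenever $\theta\in K$, $\theta'\in\Theta$ and the right-hand side is small enough. Put $R=10C_K\lambda$. For large $N$ the machine works in two stages.
\begin{enumerate}
\item It obtains estimates $\hat X_A,\hat X_B,\hat X_C$ from the spare copies. If $\sqrt N\|\hat X_A-\hat X_C\|>6\lambda$, it applies the nearest-neighbor rule and stops.
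\item Otherwise it finds $\hat\theta\in K$ minimizing $\|X_{\hat\theta}-\hat X_A\|$, and draws $\theta$ uniformly from the ball of radius $L/\sqrt N$ around $\hat\theta$. On the $N$ unmeasured copies it performs the Helstrom measurement for the two operators $\Sigma_i(\theta;\omega,R)$, where $\omega$ is the Lebesgue measure on $|t|\le L+R$.
\end{enumerate}
The random choice of $\theta$ will spare us any knowledge of the distribution of $\hat\theta$.

Let $\xi$ be $\sqrt N$ times the largest of the three estimation errors, and let $\mathcal B$ be the event that $\xi>\lambda$ and $\xi\ge\delta/8$. By Eqs.~\eqref{tail} and~\eqref{close},
\begin{equation}\label{bad1}
\Prob\mathcal B\le3\cdot2^{d^2-1}e^{-\kappa\lambda^2/16}\langle e^{-\kappa\delta^2/1024}\rangle\le C'e^{-\kappa\lambda^2/16}N^{-D/2},
\end{equation}
with $C'$ independent of $\lambda$, $K$ and $L$. Outside $\mathcal B$ there are two cases. If $\xi>\lambda$, then $\delta>8\xi$. The rescaled distance between $\hat X_A$ and $\hat X_C$ then exceeds $6\xi$, so the machine stops at the first stage and is correct. If $\xi\le\lambda$, stopping implies $\delta>4\lambda\ge4\xi$ and a correct answer, while not stopping implies $\delta\le8\lambda$. Next, Eq.~\eqref{ball} gives
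\begin{equation}\label{bad2}
\Prob\{\delta\le8\lambda,\ \theta_1\notin K\}\le C(8\lambda)^D\mu_1(\Theta\setminus K)\,N^{-D/2}.
\end{equation}
It remains to count the second-stage errors on the event $\mathcal G=\{\xi\le\lambda,\ \delta\le8\lambda,\ \theta_1\in K\}$.

On $\mathcal G$ we have $\sqrt N\|X_{\hat\theta}-X_1\|\le2\lambda$. For large $N$ it follows that $\sqrt N|\hat\theta-\theta_1|\le2C_K\lambda$ and $\sqrt N|\theta_1-\theta_2|\le8C_K\lambda$. The weighted mean of the three true parameters lies between $\theta_1$ and $\theta_2$, hence within $R/\sqrt N$ of $\hat\theta$. Thus $\theta\in K'$, and under hypothesis $i$ the local parameters around $\theta$ are $\bu^{(i)}(t,u)$ with $|t|\le L+R$ and $|u|\le R$.

Given the programs and the hypothesis, the unmeasured copies are independent of the estimates and of $\theta$. The density of $\theta$ is at most $N^{D/2}/V_L$, where $V_L$ is the volume of a ball of radius $L$ in $\mathbb R^D$. At fixed $\theta$ we have $d\theta_1d\theta_2=N^{-D}dt\,du$. Summing over both hypotheses, the probability of a second-stage error on $\mathcal G$ is therefore at most
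\begin{equation}\label{second}
\frac{N^{-D/2}}{V_L}\int_{K'}d\theta\,[\pi_1(\theta)\pi_2(\theta)+o(1)]\,\Err(\Sigma_1,\Sigma_2),
\end{equation}
with the $o(1)$ uniform on $K'$. By Eq.~\eqref{local} and bounded convergence, the integral tends to $V_{L+R}\int_{K'}\pi_1\pi_2Z_R\,d\theta\le V_{L+R}\,I$. Adding Eqs.~\eqref{bad1}--\eqref{second},
\begin{equation}
\limsup_{N\to\infty}N^{D/2}\PME\le\Big(1+\frac RL\Big)^DI+C(8\lambda)^D\mu_1(\Theta\setminus K)+C'e^{-\kappa\lambda^2/16}.
\end{equation}
We let $L\to\infty$, then $K\uparrow\Theta$, and finally $\lambda\to\infty$. This completes the proof of the theorem.

\section{Asymptotic limits for unbalanced ports}\label{sec:unbalanced}

Let $n_A=n_C=n$ and $n_B=m$ both tend to infinity, with regular priors. The theorem covers the case in which $n/m$ has a finite nonzero limit. The two extreme cases need only a different second stage.

Suppose first that $n/m\to\infty$, and use the scale $N=m$. Superadditivity gives $\PME\ge\langle h_m\rangle$, where $h_m=\Err(\eta_1\rho_1^{\otimes m},\eta_2\rho_2^{\otimes m})$. For the upper bound, keep the first stage. In the second, estimate each program from its $n$ copies and apply to the data the Helstrom measurement for the estimates. By Eqs.~\eqref{product} and~\eqref{tail}, this test has error at most $h_m+O(\sqrt{m/n})$, uniformly in the programs. So Eq.~\eqref{second} is replaced by the integral of $h_m+o(1)$ over the pairs with $\delta\le8\lambda$ and $\theta_1\in K$. Substitute $\theta_2=\theta_1+u/\sqrt m$ and use Eq.~\eqref{lan}, with Fatou's lemma in the lower bound and bounded convergence in the upper one. The result is
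\begin{equation}\label{known}
\lim m^{D/2}\PME=\int_MdV\,f_1f_2\int_{T_X}dH\,\Err\big(\eta_1\Phi(0),\eta_2\Phi(H)\big),
\end{equation}
which is the average rate for discriminating known states.

Suppose next that $m/n\to\infty$. Use the scale $N=n$ and the parametrization~\eqref{config} with $\gamma_A=\gamma_C=0$, so that $t$ is the local parameter of the data. In Eq.~\eqref{lower} the data port is now a common factor and drops out. Applying Eq.~\eqref{lan} to the two program ports, each of size $N$, gives the lower bound in
\begin{equation}\label{comparison}
\lim n^{D/2}\PME=\int_MdV\,f_1f_2\,Z\big|_{s_1=s_2=1,\ \chi=\pi/2}\;.
\end{equation}
For the upper bound, keep the first stage, and in Eq.~\eqref{bad2} and in $\mathcal G$ replace $\theta_1$ by the parameter of the data. In the second stage, compute $\hat\theta$ from an estimate based on the $m$ data copies. Define $\Sigma_i$ on the program ports alone, with $\omega$ the Lebesgue measure on $|t|\le L+L^2$. On $\mathcal G$, the point $\hat\theta$ is within $L^2/\sqrt N$ of the data parameter except with conditional probability $o(1)$. By Eq.~\eqref{close} this exception costs $o(N^{-D/2})$, and the other errors are bounded by Eq.~\eqref{second}. Now let $N\to\infty$ and then $L\to0$. By Eq.~\eqref{lan} and the continuity of $\Phi$, the bounded quantity $\Err(\Sigma_1,\Sigma_2)/V_L$ tends to $Z_R(\theta)$. Taking $K\uparrow\Theta$ and $\lambda\to\infty$ proves Eq.~\eqref{comparison}.

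\section{States of known spectrum}\label{sec:spectrum}

We first evaluate $Z$ for any $M$ that is invariant under unitary conjugation. Then $T_X$ contains all the matrices $i[Y,X]$ with $Y$ Hermitian, that is, all Hermitian $H$ with $H^\flat=0$. The remaining directions form the space $T_0=T_X\cap E$, of dimension $\ell=D-2\nu$. The components of $x$ orthogonal to $T_0$ give a common factor and can be dropped. Using $dH=dH^\flat\prod_{(ij)}2\,d^2H_{ji}$ and $\int d^2z\,W(z)\tau W(z)^\dagger=\pi\openone$, we find
\begin{equation}\label{g}
\int_{T_X}dH\,\Phi(H)=g\,\openone,\qquad g=2^{-\ell}\prod_{(ij)}2\pi\,\frac{\sqrt{p_i}-\sqrt{p_j}}{\sqrt{p_i}+\sqrt{p_j}} .
\end{equation}
So the integral of $G_1$ is $gs_1^{-D}\,\Phi(0)\otimes\openone$. That of $G_2$ is $gs_2^{-D}\,\Phi(0)\otimes\openone$ rotated by the angle $\chi$.

The $k$-photon subspace of two modes is $\Sym^k\mathbb C^2$, the space of a spin $k/2$. On it, $\tau_{ij}\otimes\openone$ acts as $(1-q_{ij})\Sym^kQ_{ij}$, where $Q_{ij}=\mathrm{diag}(q_{ij},1)$. With $O$ the plane rotation by $\chi$ and $\bk=(k_{ij})$ a list of nonnegative integers, define the finite matrices
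\begin{equation}
A_\bk=\bigotimes_{(ij)}(1-q_{ij})\Sym^{k_{ij}}Q_{ij},\qquad
B_\bk=\bigotimes_{(ij)}(1-q_{ij})\Sym^{k_{ij}}(OQ_{ij}O^T).
\end{equation}
By monotonicity, the balls in Eq.~\eqref{Z} can be replaced by products of discs $|z_{ij}|\le R$ with a ball of $T_0$. Both truncated operators then commute with the total photon number of each pair of modes. Hence $\Err$ splits into finite-dimensional terms, labeled by $\bk$ and the classical variables, each of which increases with $R$. Monotone convergence yields
\begin{equation}\label{Zinv}
Z=\frac{g}{\sin^\ell\chi}\sum_\bk\int_{\mathbb R^{2\ell}}dx\,dy\;\Err\big(\beta_1\varphi(x)A_\bk,\ \beta_2\varphi(y)B_\bk\big),\qquad\beta_i=\frac{\eta_i}{s_i^D}.
\end{equation}
Here the classical variables $(x_1,x_2)$ were changed to $x=x_1$ and $y=x_1\cos\chi-x_2\sin\chi$.

The series converges geometrically. Indeed, $\Err(S,S')\le\tr\sqrt S\sqrt{S'}$~\cite{audenaert}, so its terms are at most a constant times $\prod_{(ij)}(k_{ij}+1)\,t_{ij}^{k_{ij}}$, where $t_{ij}$ is the operator norm of $Q_{ij}^{1/2}OQ_{ij}^{1/2}$. We have $t_{ij}<1$, because $Q_{ij}^{1/2}$ preserves lengths on only one line and $O$ moves that line.

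If the spectrum is known and the eigenbasis is Haar distributed, $M$ is a single orbit. Then $\ell=0$, $D=2\nu$ and $f_i=1/V(M)$. The volume of $\mathrm U(d)$ is $(2\pi)^{d(d+1)/2}/\prod_{i<j}(j-i)$. Dividing by the volume of the stabilizer of $X$, and noting that $Y\mapsto i[Y,X]$ rescales $|Y_{ij}|$ by $\sqrt{p_i}-\sqrt{p_j}$, we get
\begin{equation}\label{orbit}
V_{\rm orbit}=\prod_{(ij)}\frac{2\pi(\sqrt{p_i}-\sqrt{p_j})^2}{j-i}.
\end{equation}
For every spectrum other than the flat one, the theorem thus gives
\begin{equation}\label{spectrum}
\lim_{N\to\infty}N^\nu\PME=\Bigg[\prod_{(ij)}\frac{j-i}{p_i-p_j}\Bigg]\sum_\bk\Err(\beta_1A_\bk,\beta_2B_\bk).
\end{equation}

Pure states provide a check. There $\nu=d-1$, and $A_\bk,B_\bk$ project onto vectors of overlap $\cos^k\chi$, with $k=\sum k_{ij}$. The limit becomes
\begin{equation}
\frac{(d-1)!}{2}\sum_{k\ge0}\binom{k+d-2}{k}\left[\beta_1+\beta_2-\sqrt{(\beta_1+\beta_2)^2-4\beta_1\beta_2\cos^{2k}\chi}\,\right],
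\end{equation}
which agrees term by term with the large-$N$ form of the exact result of~\cite{akimoto}.

Simple bounds are available when $n_A=n_C=n$, $n_B=m$ and $\eta_i=1/2$. Then $s_1=s_2=s$ and $Ns^2\sin^2\chi\simeq nm/(n+m)$, where $\simeq$ means that the ratio tends to one. Equation~\eqref{Zinv} reads
\begin{equation}\label{F}
N^{-D/2}Z\simeq\frac g2\Big(\frac1n+\frac1m\Big)^{D/2}F,\qquad
F=\sin^{2\nu}\!\chi\sum_\bk\int dx\,dy\;\Err\big(\varphi(x)A_\bk,\varphi(y)B_\bk\big).
\end{equation}
Suppose that each mode is replaced by a classical complex Gaussian variable with mean $z_{ij}$ and variance $v_{ij}$. The same computation, now with $D$ real variables, replaces $F$ by
\begin{equation}
\Bigg[\prod_{(ij)}\frac{v_{ij}}{2\pi}\Bigg]\int_{\mathbb R^{2D}}dx\,dy\,\min\{\varphi(x),\varphi(y)\}
=(2\pi)^{\ell/2}\,b_D\prod_{(ij)}v_{ij},\qquad b_D=\frac{D!}{\Gamma(D/2+1)^2}.
\end{equation}
We used that the integral is twice the mean volume of a ball of radius $|x|$, for $x$ standard normal. Heterodyne detection maps the quantum model to the classical one with $v_{ij}=1/(1-q_{ij})$. Preparing coherent states maps the classical model with $v_{ij}=q_{ij}/(1-q_{ij})$ to the quantum one. Since channels cannot decrease $\Err$,
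\begin{equation}\label{sandwich}
\prod_{(ij)}\frac{p_j}{p_i-p_j}\le\frac{F}{(2\pi)^{\ell/2}\,b_D}\le\prod_{(ij)}\frac{p_i}{p_i-p_j}.
\end{equation}

Let us apply this to qubits of purity $0<r\le1$ with $n=m$. Here $p_{1,2}=(1\pm r)/2$, $\chi=\pi/3$ and $\beta_i=9/4$, so Eq.~\eqref{spectrum} gives
\begin{equation}\label{qubit}
\PME\simeq\frac{c(r)}{nr^2},\qquad c(r)=\frac{3r}{4}\sum_{k\ge0}\Big(1-q^{k+1}-\tfrac12\|A_k-B_k\|_1\Big),\qquad q=\frac{1-r}{1+r}.
\end{equation}
At $r=1$ we recover $c(1)=\frac34\sum_k(1-\sqrt{1-4^{-k}})=0.882\ldots$, the pure-state value of~\cite{sentis}. On the other hand $c(r)=rF$, and Eq.~\eqref{sandwich} gives
\begin{equation}
1-r\le c(r)\le1+r .
\end{equation}
Thus $c(r)>c(1)$ for $r\le0.11$, and $c(r)\to1$ as $r\to0$. The fit $0.882/(nr^2)$ has the correct power of $n$, but its coefficient must be replaced by the nonconstant function in Eq.~\eqref{qubit}.

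\section{Fully universal machine in dimension $d$}\label{sec:universal}

When the spectrum is also unknown, $M$ is the set of all positive definite $X$ of unit norm, and $D=d^2-1$. It is an open subset of a sphere, so every bounded continuous density $f$ defines a regular prior.

This covers the three priors used in~\cite{sentis}, in any dimension. Since $d\rho_{ij}=(\sqrt{p_i}+\sqrt{p_j})H_{ij}$, the Hilbert--Schmidt (hard-sphere), Bures and Chernoff~\cite{metric} metrics are
\begin{equation}
\sum_{i,j}(\sqrt{p_i}+\sqrt{p_j})^2|H_{ij}|^2,\qquad
\frac12\sum_{i,j}\frac{(\sqrt{p_i}+\sqrt{p_j})^2}{p_i+p_j}|H_{ij}|^2,\qquad
\frac12\sum_{i,j}|H_{ij}|^2 .
\end{equation}
All are continuous on $M$ and at most $4\|H\|^2$. Their normalized volumes therefore have bounded continuous densities with respect to $dV$, although two of them are singular at the boundary in terms of $\rho$.

Let both programs have the same regular invariant prior, and let $w(p)$ be the density of the ordered spectrum with respect to $dp=dp_1\cdots dp_{d-1}$. Degenerate spectra have measure zero, so $\ell=d-1$ almost everywhere. The diagonal directions are orthogonal to the orbits and have volume element $dp/(2^{d-1}\sqrt{p_1\cdots p_d})$. Hence $f=2^{d-1}w\sqrt{p_1\cdots p_d}/V_{\rm orbit}$. For $\eta_i=1/2$ and $n/m$ tending to a finite nonzero limit, Eqs.~\eqref{main}, \eqref{g}, \eqref{orbit} and~\eqref{F} give
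\begin{equation}\label{universal}
\PME\simeq\frac12\Big(\frac1n+\frac1m\Big)^{(d^2-1)/2}\int dp\;w(p)^2\sqrt{p_1\cdots p_d}\;F(p)\prod_{i<j}\frac{j-i}{p_i-p_j}.
\end{equation}

For qubits with $n=m$ and purity distribution $w(r)dr$, this becomes
\begin{equation}\label{universalqubit}
\lim_{n\to\infty}n^{3/2}\PME=\sqrt2\int_0^1dr\;w(r)^2\,\frac{\sqrt{1-r^2}}{r}\,F(r).
\end{equation}
By Eq.~\eqref{sandwich} the limit lies between the two values
\begin{equation}
\frac{32}{3\sqrt\pi}\int_0^1dr\;w(r)^2\,\frac{(1\mp r)\sqrt{1-r^2}}{r^2},
\end{equation}
which are positive and finite for all three priors. For the hard sphere, $w=3r^2$, they equal $(96/\sqrt\pi)(\pi/16\mp2/15)$. The $1/n$ behavior inferred in~\cite{sentis} from data with $n\le26$ is therefore not the asymptotic one. Two independent programs almost surely have different purities, and this gives the machine a third parameter by which to tell them apart.

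\section{Conclusions}

We have determined the leading term of the minimum error of a programmable discriminator with many copies at every port, Eq.~\eqref{main}, for regular priors on any smooth family of states. The exponent is half the dimension of the family, and the coefficient is the average of a Gaussian discrimination problem. Equations~\eqref{known} and~\eqref{comparison} cover the regimes in which the programs or the data dominate. Without any regularity, Eq.~\eqref{order} still gives the error up to a constant factor.

For invariant priors the coefficients reduce to series of trace norms of explicit finite matrices, Eqs.~\eqref{spectrum} and~\eqref{universal}. They contain the known pure-state rates, and they replace the two numerical laws for mixed qubits by Eqs.~\eqref{qubit} and~\eqref{universalqubit}. We have not summed the series in closed form or estimated the subleading terms. The latter would be needed to know how many copies it takes for the asymptotic law to set in.

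\appendix
\section{Estimation with Gaussian tails}\label{ap:tail}

We prove Eq.~\eqref{tail} with the tomography scheme of~\cite{pelecanos}, using the random purification channel of~\cite{twz} in the form given in~\cite{girardi}. Regard $d\times d$ matrices as vectors of $\mathbb C^d\otimes\mathbb C^d$, and let $\Omega=\int dU\,(\ket U\bra U)^{\otimes k}$, with $dU$ the Haar probability measure. The partial trace of $\Omega$ over the second factors is $\openone$, so $S\mapsto\Omega^{1/2}(S\otimes\openone)\Omega^{1/2}$ is a channel. The operator $\Omega$ commutes with $U^{\otimes k}\otimes\openone$ for all unitaries $U$. Their span contains $X^{\otimes k}\otimes\openone$, so the channel maps $\rho^{\otimes k}$ to
\begin{equation}
(X^{\otimes k}\otimes\openone)\,\Omega\,(X^{\otimes k}\otimes\openone)=\int dU\,(\ket{XU}\bra{XU})^{\otimes k}.
\end{equation}
Apply the covariant measurement with elements proportional to $(\ket\psi\bra\psi)^{\otimes k}d\psi$~\cite{mhayashi}, and output $\hat X=(\psi\psi^\dagger)^{1/2}$. For each $U$, the infidelity $y=1-|\langle\psi|XU\rangle|^2$ has density proportional to $y^{d^2-2}(1-y)^k$. Hence the mean of $e^{ky/2}\le(1-y)^{-k/2}$ is at most
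\begin{equation}
\prod_{l=1}^{d^2-1}\frac{k+l}{k/2+l}\le2^{d^2-1}.
\end{equation}
For a suitable phase of $\psi$ we have $\|\psi-XU\|^2\le2y$. The Araki--Yamagami inequality~\cite{yamagami} states that $\|(SS^\dagger)^{1/2}-(S'S'^\dagger)^{1/2}\|\le\sqrt2\,\|S-S'\|$ for any two matrices. It gives $\|\hat X-X\|^2\le4y$, and Eq.~\eqref{tail} follows from Markov's inequality.

\section{Gaussian limit of trace norms}\label{ap:lan}

We prove Eq.~\eqref{lan}. The argument combines the Araki--Woods representation~\cite{woods} with the familiar convergence of pure product states to coherent states. Its limit of tests is in the spirit of the representation theorem of~\cite{fujiwara}. We write the formulas for one register. For several, one takes tensor products throughout.

\emph{Fock representation.} Let $\mathcal F$ be the Hilbert space of the $\nu$ modes and $\mathcal A=L^\infty(E)\,\bar\otimes\,B(\mathcal F)$. Let $\mathcal K$ be the space of square-integrable functions from $E$ to the Hilbert--Schmidt operators on $\mathcal F$. The algebra $\mathcal A$ acts on $\mathcal K=L^2(E)\otimes\mathcal F\otimes\bar{\mathcal F}$ by left and by right multiplication, and each action is the commutant of the other. For Hermitian $Y$ with $\tr\rho Y=0$, define
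\begin{equation}
\phi(Y)=\tr(xXY)+\sum_{(ij)}\sqrt{p_i-p_j}\,\big(Y_{ji}a_{ij}^\dagger+Y_{ij}a_{ij}\big).
\end{equation}
Every real linear combination of the coordinates of $x$ and the quadratures has this form. The span of the unitaries $e^{i\phi(Y)}$ is thus a weakly dense $*$-subalgebra of $\mathcal A$.

Let $\mathfrak h$ be the space of complex matrices $h$ with $\tr Xh=0$ and $P_0hP_0=0$. It is the complexification of $E$, plus the entries $ji$ and $ij$ for each pair $(ij)$. We identify $\mathcal K$ with the Fock space over $\mathfrak h$ as follows. On $L^2(E)$, take $\sqrt\varphi$ as the vacuum and write the coordinates as $x_l=b_l+b_l^\dagger$. For the mode $(ij)$, let $a_L$ and $a_R$ be left and right multiplication by $a_{ij}$, and set
\begin{equation}
b_{ji}=\frac{\sqrt{p_i}\,a_L-\sqrt{p_j}\,a_R}{\sqrt{p_i-p_j}},\qquad
b_{ij}=\frac{\sqrt{p_i}\,a_R^\dagger-\sqrt{p_j}\,a_L^\dagger}{\sqrt{p_i-p_j}} .
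\end{equation}
This is a two-mode squeezing of the annihilation operators $a_L,a_R^\dagger$, and its vacuum is $\sqrt{\tau_{ij}}$. Its inverse is
\begin{equation}
\sqrt{p_i-p_j}\,a_L=\sqrt{p_i}\,b_{ji}+\sqrt{p_j}\,b_{ij}^\dagger,\qquad
\sqrt{p_i-p_j}\,a_R=\sqrt{p_j}\,b_{ji}+\sqrt{p_i}\,b_{ij}^\dagger .
\end{equation}
Substitution shows that left and right multiplication by $\phi(Y)$ are, respectively,
\begin{equation}\label{fields}
b^\dagger(YX)+b(YX)\qquad\text{and}\qquad b^\dagger(XY)+b(XY).
\end{equation}
It also gives $z_{ij}(a_L^\dagger-a_R^\dagger)=H_{ji}(b_{ji}^\dagger-b_{ij})$. Since $e^{y(b_l^\dagger-b_l)}$ shifts $x_l$ by $2y$, it follows that $\sqrt{\Phi(H)}=\ket H$, where $\ket h=e^{b^\dagger(h)-b(h)}\ket0$ denotes a coherent vector.

\emph{Limits of product vectors.} Let $\psi_n$ be matrices of unit norm such that $\sqrt n(\psi_n-X)\to h\in\mathfrak h$ and $n\,\mathrm{Im}\langle X,\psi_n\rangle\to\vartheta$. We assign to the sequence $\psi_n^{\otimes n}$ the limit $e^{i\vartheta}\ket h$. Normalization gives $\mathrm{Re}\langle X,\psi_n\rangle=1-\|\psi_n-X\|^2/2$, so for two such sequences
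\begin{equation}
n\big(\langle\psi_n,\psi_n'\rangle-1\big)\to i(\vartheta'-\vartheta)-\tfrac12\|h\|^2-\tfrac12\|h'\|^2+\langle h,h'\rangle .
\end{equation}
Thus $\langle\psi_n,\psi_n'\rangle^n$ tends to the inner product of the limits. The assignment therefore extends to finite linear combinations, which we call convergent sequences, and inner products still converge. The limits are dense in $\mathcal K$, as one sees by normalizing $X+h/\sqrt n$.

Let $\Lambda$ be left or right multiplication by $Y$. Expanding the exponential shows that $\psi_n\mapsto e^{i\Lambda/\sqrt n}\psi_n$ replaces $h$ by $h+i\Lambda X$ and $\vartheta$ by $\vartheta+\mathrm{Re}\langle\Lambda X,h\rangle$. This is the action of $\exp\{i[b^\dagger(\Lambda X)+b(\Lambda X)]\}$ on $e^{i\vartheta}\ket h$. By Eq.~\eqref{fields}, multiplying a convergent sequence on either side by $U_n(Y)=(e^{iY/\sqrt n})^{\otimes n}$ multiplies its limit on the same side by $e^{i\phi(Y)}$. Finally, $\sqrt{\varrho_N(u)}$ is a convergent sequence with $h=\sqrt\gamma H_u$ and $\vartheta=0$. Its limit is $\sqrt{\Phi_u}$, where $\Phi_u=\Phi(\sqrt\gamma H_u)$.

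\emph{Trace norms.} Let $\Delta_N=\sum_uc_u\varrho_N(u)$ and $\Delta=\sum_uc_u\Phi_u$ be finite real combinations, and let $\varepsilon>0$. By Kaplansky's theorem~\cite{takesaki}, the Hermitian contractions of a weakly dense $*$-subalgebra are strongly dense in those of $\mathcal A$. So there is a finite sum $T=\sum_l(y_le^{i\phi(Y_l)}+\text{h.c.})$, of operator norm at most one, with $\tr\Delta T\ge\|\Delta\|_1-\varepsilon$. Let $T_N$ be the same sum with $U_n(Y_l)$ in place of $e^{i\phi(Y_l)}$. These operators are uniformly bounded, and $\tr\varrho_N(u)T_N^k\to\tr\Phi_uT^k$ for all $k$ by the previous paragraph. Polynomial approximation extends this to the function $\mathrm{cl}(y)=\max\{-1,\min\{y,1\}\}$, for which $\mathrm{cl}(T)=T$. Hence
\begin{equation}
\liminf\|\Delta_N\|_1\ge\lim\tr\Delta_N\,\mathrm{cl}(T_N)=\tr\Delta T\ge\|\Delta\|_1-\varepsilon .
\end{equation}

For the opposite inequality, pass to a subsequence along which $\|\Delta_N\|_1$ tends to its upper limit, and let $S_N$ be the sign of $\Delta_N$. For convergent sequences $\Psi_N,\Psi_N'$ with limits $\Psi,\Psi'$, take the limit of $\langle\Psi_N,S_N\Psi_N'\rangle$ along a fixed free ultrafilter. It is bounded by $\|\Psi\|\|\Psi'\|$, so it equals $\langle\Psi,S\Psi'\rangle$ for a well-defined contraction $S$ on $\mathcal K$. Left multiplication by $S_N$ commutes with right multiplication by $U_n(Y)$. Therefore $S$ commutes with right multiplication by every $e^{i\phi(Y)}$, and so it is left multiplication by a contraction of $\mathcal A$. This gives
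\begin{equation}
\limsup\|\Delta_N\|_1=\sum_uc_u\big\langle\sqrt{\Phi_u},S\sqrt{\Phi_u}\big\rangle=\tr S\Delta\le\|\Delta\|_1 .
\end{equation}

Equation~\eqref{lan} thus holds for finitely supported measures. By Eq.~\eqref{product}, the maps $u\mapsto\varrho_N(u)$ are Lipschitz in trace norm on bounded sets, uniformly for large $N$. By the case just proved, so is $u\mapsto\Phi_u$. Replacing $\omega$ by point masses on a fine partition of its support then changes both sides of Eq.~\eqref{lan} by an arbitrarily small amount, which completes the proof.

\section{Arbitrary number of programs}\label{ap:many}

Consider a fixed number of independent programs $\rho_i$, with regular priors on $M$, probabilities $\eta_i$ and $n_i$ copies, together with $m$ data copies. Let $N$ be the total number of copies, and assume that $m/N$ and all $n_i/N$ have positive limits. Let $I_{ij}$ be the constant~\eqref{main} for ports of sizes $(n_i,m,n_j)$, priors $\mu_i,\mu_j$ and weights $\eta_i,\eta_j$. By homogeneity these weights need not add up to one. Then
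\begin{equation}\label{many}
\PME=\sum_{i<j}\frac{I_{ij}}{(n_i+m+n_j)^{D/2}}+o(N^{-D/2}).
\end{equation}

For the upper bound, estimate all the states from a fraction $\varepsilon$ of each port. Select the two programs whose estimates are nearest to that of the data, and run the optimal two-program machine on their remaining copies and those of the data. Let $\xi$ be $\sqrt N$ times the largest estimation error. If the correct program is not selected, two others lie within $4\xi/\sqrt N$ of it. By Eqs.~\eqref{tail} and~\eqref{ball} and independence, this has probability $O(N^{-D})$. The other errors are bounded by the sum of the errors of the two-program machines. We apply the theorem to each and let $\varepsilon\to0$.

For the lower bound, let $\mathcal C_{ij}$ be the set of configurations in which $\{X_i,X_j\}$ is the unique closest pair. These sets are disjoint. Count only the errors in which the configuration lies in $\mathcal C_{ij}$ and the true label is $i$ or $j$. Once the other programs are fixed, any machine acts as a binary test on the ports $i$, $B$ and $j$, since reading every answer other than $i$ as $j$ can only lower the error. The fixed programs are almost surely distinct. If $K$ avoids them, all the pairs retained in Eq.~\eqref{lower} belong to $\mathcal C_{ij}$ for large $N$. Finitely many points have zero volume, so the lower bound of Sec.~\ref{sec:main} again yields $I_{ij}$. Averaging over the fixed programs with Fatou's lemma and summing over the pairs proves Eq.~\eqref{many}.

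\end{document}
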